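# Superoptimal projection estimation of functional parameters: sharp mixing exponents and the logarithmic price

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate a functional parameter whose Fourier coefficients are expectations of uniformly bounded functions of a strictly stationary process. An estimator is superoptimal if its mean integrated square error (MISE) is $O(1/n)$ whenever the expansion of the parameter is finite. We introduce a studentized projection estimator of maximal dimension $k_n\le n/\log^2n$. If each coefficient process is strongly mixing at rate $r^{-\delta}$ with $\delta>1$, the estimator is superoptimal as soon as $k_n=O(n^{\delta-1})$. Aubin and Ignaccolo required $\delta>(3+5\beta/4)/(1-\beta)$ for $k_n=o(n^\beta/\log n)$, a range in which $\delta\ge1+\beta$ now suffices. If the observed process itself is mixing, then for densities and spectral densities $\delta>1$ is enough, with no further restriction on $k_n$. For infinite expansions we prove an oracle inequality whose loss is logarithmic instead of polynomial. Two lower bounds, valid for all estimators in one model of the class, show that these results are sharp. The mixing exponents cannot be lowered for uniformly consistent estimators. Moreover, superoptimality forces a risk of $(2+o(1))k\log k/n$ on a block of $k$ coefficients, which our estimator attains when $\log k/\log\log n\to\infty$.

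## 1. Introduction

The projection method of Cencov (1962) estimates finitely many Fourier coefficients of an unknown function and discards the others. Bosq (2002, 2005) showed that a data-driven truncation gives the parametric rate for densities with a finite expansion, at the cost of a logarithmic factor elsewhere. Bosq and Blanke (2007) extended this to geometrically mixing data and to the class of Carbon (1984), which contains densities, numerators of regression functions and spectral densities.

The closest work to ours is that of Aubin and Ignaccolo, denoted [AI] below. They also treat strong mixing coefficients of order $r^{-\delta}$. Their Theorem 3.3 gives superoptimality when, for some $\beta\in(0,1)$,

$$k_n=o(n^\beta/\log n)\qquad\text{and}\qquad\delta>\frac{3+5\beta/4}{1-\beta}. \tag{1}$$

For infinite expansions their bound is of order $k_n\log n/n^\beta$, or $k_n\log^{2\Gamma}n/n$ with $\Gamma>1$ under geometric mixing. So $\delta$ must exceed 3 in (1), and the loss is polynomial for every fixed $\delta$.

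Large exponents are also required in work on particular parameters. For densities under strong mixing, Comte and Merlevède (2002) need $\delta>6$. Ammous, Dedecker and Duval (2023) need $\delta>5$ and a threshold that depends on the mixing coefficients. Both lose a logarithmic factor. Under the stronger notion of absolute regularity, this factor can be avoided for densities, with exponents larger than 3 (Lerasle 2011; Asin and Johannes 2016).

In this work we determine, for Carbon's class with bounded coefficient functions and stationary data, both the polynomial mixing rate that superoptimality requires and its cost elsewhere. The upper bounds concern a new estimator. They replace (1) by $\delta>1$ and $k_n=O(n^{\delta-1})$, and they identify the limit of $n\,\mathrm{MISE}$ when $k_n=o(n^{\delta-1})$. They also reduce the loss on the $j$th coefficient to about $2\log j$, up to a term of order $\log\log n$. The lower bounds show that the exponents and the constant 2 cannot be improved in this class.

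Several ingredients are known.

- The form of the oracle inequality is due to Donoho and Johnstone (1994). Thresholds that grow with the index appear in Delyon and Juditsky (1996), and studentized thresholds in Cai and Liu (2011).
- Studentized block sums were studied under geometric dependence by Chen, Shao and Wu (2014). Our exponential weights are standard for self-normalized sums (de la Peña, Lai and Shao 2009).
- The median of means goes back to Nemirovsky and Yudin (1983). It was analysed for mixing data by Lerasle and Oliveira (2011) and, under strong mixing, by Lovas and Tukora (2026).

Here the studentized mean selects the coefficients and the median limits their error. The median is shown to fail only through dependence at lags of order $n$, and this is what gives the exact exponent.

Section 2 defines the estimator and Section 3 gives its asymptotic behaviour. Section 4 contains the lower bounds and Section 5 a discussion. The proofs are collected in the Appendix.

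## 2. Studentized Projection Estimator (sPE)

We observe $X_1,\dots,X_n$ from a strictly stationary process. Let $(e_j)_{j\ge0}$ be an orthonormal system in a real Hilbert space $H$. The parameter is

$$\varphi=\sum_{j\ge0}\varphi_je_j\in H,\qquad \varphi_j=\mathbb E\,h_j(X_0,\dots,X_{\nu(j)}),$$

where the functions $h_j$ are known, $\nu(j)\le j$ and $|h_j|\le M$. The set $\mathcal G_0$ consists of the parameters with finitely many nonzero coefficients, and $\mathcal G_1$ is its complement. We write $\varphi\in\mathcal G_0(K)$ if $K$ is the largest index of a nonzero coefficient, with $K=0$ for $\varphi=0$. The MISE of an estimator $\varphi_n^*$ is $\mathbb E\|\varphi_n^*-\varphi\|^2$.

Put

$$Y_{j,i}=h_j(X_i,\dots,X_{i+\nu(j)})-\varphi_j,\qquad \mathcal F_{j,i}=\sigma(Y_{j,s}:s\le i).$$

The strong mixing coefficient of two $\sigma$-fields is $\alpha(\mathcal A,\mathcal B)=\sup_{A\in\mathcal A,B\in\mathcal B}|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|$. By the covariance inequality of Ibragimov (1962), every bounded $\mathcal B$-measurable $W$ satisfies

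$$\mathbb E|\mathbb E(W\mid\mathcal A)-\mathbb EW|\le4\|W\|_\infty\,\alpha(\mathcal A,\mathcal B). \tag{2}$$

Let $\alpha(r)$ be a nonincreasing summable sequence, with $\alpha(r)=1$ for $r\le0$. We assume one of the following.

**(S) Separate mixing.** For each $j$, the mixing coefficients of $(Y_{j,i})_i$ are at most $\alpha(r)$.

**(J) Joint mixing.** The mixing coefficients of $(X_t)$ are at most $\alpha(r)$, and for some summable sequence $\theta$,

$$\mathbb E|\mathbb E(Y_{j,r}\mid\mathcal F_{j,0})|\le\theta(r)\qquad(j,r\ge0). \tag{3}$$

Condition (S) is the type of hypothesis used in [AI]. By (2), it implies (3) with $\theta=8M\alpha$. Under (J), condition (3) is automatic in the usual examples:

- If $\nu(j)\le\bar\nu$ for all $j$, as for a density in the trigonometric basis, take $\theta(r)=8M\alpha(r-\bar\nu)$.
- For the spectral density of a centred process with $|X_t|\le B$, take $\theta(r)=8B^2\alpha(\lceil r/2\rceil)$. This is checked in Appendix A.1.

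We speak of **case (A)** when $\alpha(r)$ and $\theta(r)$ are $O(r^{-\delta})$ with $\delta>1$. Geometric mixing belongs to case (A) for every $\delta$. We set

$$\Theta(q)=\sum_{r\ge q}\theta(r),\qquad \sigma_j^2=\sum_{r\in\mathbb Z}\operatorname{Cov}(Y_{j,0},Y_{j,r}).$$

To build the estimator, let

$$m=\lceil\log^{3/2}n\rceil,\qquad g=\lceil n/\log^2n\rceil,\qquad w=\lfloor n/m\rfloor,\qquad \ell=w-2g,\qquad N=m\ell .$$

We take $n$ large enough that $\ell\ge1$. Note that $N\le n$ and $N\sim n$. For $1\le b\le m$, the $b$th batch is $I_b=\{(b-1)w+1,\dots,(b-1)w+\ell\}$.

The statistician chooses integers $k_n\to\infty$, a radius $\rho_n$ and a margin $\varepsilon_n$. With $q_n=\lfloor\log^{1/20}n\rfloor$, they must satisfy, for some $\eta\in(0,1]$,

$$\begin{gathered}k_n\le n/\log^2n,\qquad k_n\alpha(g)=O(n^{-\eta}),\qquad 1\le\rho_n\le\sqrt n,\\ (\log\log n)^{-1/4}\le\varepsilon_n\le1,\qquad\Theta(q_n)=o(\varepsilon_n).\end{gathered}\tag{4}$$

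In case (A), the conditions involving $\alpha$ and $\Theta$ follow from the others. In particular, the **default choice**

$$k_n=\lfloor n/\log^2n\rfloor,\qquad\rho_n=\log n,\qquad\varepsilon_n=(\log\log n)^{-1/4}$$

is allowed, and it involves no unknown quantity. Under summability alone, $\alpha(r)=o(1/r)$, so one may take any constant $\varepsilon_n\in(0,1]$ and any $k_n=O(n^\beta)$ with $\beta<1$.

For $j\le k_n$, let $Z_{j,b}$ be the mean of $h_j(X_i,\dots,X_{i+\nu(j)})$ over $i\in I_b$. Let $\bar Z_j$ be the average of $Z_{j,1},\dots,Z_{j,m}$ and $T_j$ their lower median. Define

$$\widehat\sigma_j^2=\frac\ell m\sum_{b=1}^m(Z_{j,b}-\bar Z_j)^2,\qquad\lambda_j=\log(j+1)+4\log\log n,$$

$$\gamma_j=(1+\varepsilon_n)\sqrt{\frac{2\lambda_j(\widehat\sigma_j^2+\varepsilon_n)}{N}},\qquad\tau_n=\frac{\log n}{\sqrt n}.$$

Let $\widehat\varphi_{j,n}$ be the usual empirical coefficient, the mean of $h_j(X_i,\dots,X_{i+\nu(j)})$ over $1\le i\le n-\nu(j)$. Let $\check\varphi_j$ be the point of $[T_j-\tau_n,T_j+\tau_n]$ nearest to $\widehat\varphi_{j,n}$.

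The **studentized projection estimator** $\widetilde\varphi_n$ is the projection, onto the centred ball of radius $\rho_n$ in $H$, of

$$\varphi_n^\circ=\sum_{j=0}^{k_n}\check\varphi_j\,\mathbb 1_{\{|\bar Z_j|>\gamma_j\}}\,e_j. \tag{5}$$

## 3. Asymptotic behaviour of sPE

Throughout this section we assume (4) and either (S) or (J). Inequalities hold for all large $n$. Constants and $o$ terms depend only on $M$, $\alpha$, $\theta$ and the three chosen sequences, except in Theorem 3.3, where the $o$ term may depend on the law of the process. We set

$$c=\frac1{9\lceil6/\eta\rceil},\qquad D_n=\begin{cases}k_n+1&\text{under (S)},\\ \rho_n^2&\text{under (J)}.\end{cases}$$

An index $j\le k_n$ is called *small* if $N\varphi_j^2\le\varepsilon_n^3\lambda_j/2$. The first result says that the medians are rarely inaccurate and that small indices are rarely selected.

**Proposition 3.1.** *(i) Under (S),*

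$$\sum_{j\le k_n}\mathbb P(|T_j-\varphi_j|>\tau_n)\le C\big(n^{-3}+(k_n+1)\alpha(\lfloor cn\rfloor)\big).$$

*Under (J),*

$$\mathbb P\Big(\max_{j\le k_n}|T_j-\varphi_j|>\tau_n\Big)\le C\big(n^{-3}+\alpha(\lfloor cn\rfloor)\big).$$

*(ii) Under either condition,*

$$\sum_{j\ \mathrm{small}}\mathbb P(|\bar Z_j|>\gamma_j)=o(\log^{-2}n).$$

### 3.1. Superoptimality in $\mathcal G_0$

The medians identify the order of the expansion. Let $\widehat k_n$ be the largest $j\le k_n$ with $|T_j|>\tau_n$, or $0$ if there is none.

**Proposition 3.2.** *Assume (J), or assume (S) and $\sum_nk_n\alpha(\lfloor cn\rfloor)<\infty$. If $\varphi\in\mathcal G_0(K)$, then almost surely $\widehat k_n=K$ for all large $n$. If $\varphi\in\mathcal G_1$, then $\widehat k_n\to\infty$ almost surely.*

**Theorem 3.3.** *If $\varphi\in\mathcal G_0$ and $\|\varphi\|<\liminf\rho_n$, then*

$$n\,\mathbb E\|\widetilde\varphi_n-\varphi\|^2=\sum_{j:\,\varphi_j\ne0}\sigma_j^2+O\big(nD_n\alpha(\lfloor cn\rfloor)\big)+o(1). \tag{6}$$

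*In particular:*

1. *Under (S), in case (A), sPE is superoptimal if $k_n=O(n^{\delta-1})$. The remainder in (6) tends to zero if $k_n=o(n^{\delta-1})$, which always holds when $\delta\ge2$.*
2. *Under (J), in case (A), the remainder tends to zero for $\rho_n=\log n$ and every $\delta>1$.*
3. *Under (J), with summability alone, the remainder tends to zero if $\rho_n$ is a constant larger than $\|\varphi\|$.*

The sum in (6) is the limiting normalized risk of the empirical projection estimator that knows which coefficients are nonzero. For the dimensions allowed in (1), part 1 gives this limit as soon as $\delta\ge1+\beta$.

### 3.2. Convergence in $\mathcal G_1$

The next bound holds for all parameters in the ball of radius $\rho_n$, and is mainly of interest in $\mathcal G_1$.

**Theorem 3.4.** *Put $b_j=2(1+\varepsilon_n)^2(\sigma_j^2+\varepsilon_n)\lambda_j/n$. Uniformly over the laws with $\|\varphi\|\le\rho_n$,*

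$$\mathbb E\|\widetilde\varphi_n-\varphi\|^2\le(1+o(1))\sum_{j\le k_n}\min(\varphi_j^2,b_j)+\sum_{j>k_n}\varphi_j^2+CD_n\alpha(\lfloor cn\rfloor)+o(1/n). \tag{7}$$

Whenever $D_n\alpha(\lfloor cn\rfloor)=O(1/n)$, it follows that

$$\mathbb E\|\widetilde\varphi_n-\varphi\|^2\le C\min_{k\le k_n}\Big\{\frac{(k+1)\big(\log(k+1)+\log\log n\big)}n+\sum_{j>k}\varphi_j^2\Big\}. \tag{8}$$

The tail $\sum_{j>k_n}\varphi_j^2$ is not displayed in Theorem 3.5 of [AI]. It must be understood there, since no estimator in the span of $e_0,\dots,e_{k_n}$ avoids it. Bound (8) improves that theorem in two ways. The factors $n^{1-\beta}\log n$ and $\log^{2\Gamma}n$ become $\log(k+1)+\log\log n$, and the maximal dimension $k_n$ is replaced by the best one.

Consider, for example, the ellipsoid

$$\mathcal E(s,L)=\Big\{\varphi:\sum_j(j+1)^{2s}\varphi_j^2\le L^2\Big\},\qquad s,L>0 .$$

Use the default choice in case (A), with $\delta>1$ under (J) or $\delta\ge2$ under (S). Taking $k\asymp(n/\log n)^{1/(2s+1)}$ in (8) gives, uniformly on $\mathcal E(s,L)$,

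$$\mathbb E\|\widetilde\varphi_n-\varphi\|^2=O\big((\log n/n)^{2s/(2s+1)}\big). \tag{9}$$

This covers the spectral density of any bounded centred stationary process that is strongly mixing with some exponent $\delta>1$. For a finite moving average of bounded centred i.i.d. innovations, the same estimator has the parametric rate.

## 4. Limits of superoptimal estimation

The lower bounds are proved in one member of Carbon's class. The observations take values in $\{-1,0,1\}^{\mathbb N}$, with $\nu(j)=0$ and $h_j(x)=x^{(j)}$, the $j$th coordinate. Below, $\varphi_n^*$ is an arbitrary sequence of estimators.

### 4.1. The logarithmic factor

Let $\mathcal I(k)$ be the set of i.i.d. laws with $\|\varphi\|\le1$ and $\varphi_j=0$ outside $k\le j<2k$. On this set, the empirical estimator of these $k$ coefficients has risk at most $k/n$.

**Theorem 4.1.** *Let $k=k(n)\to\infty$ be powers of two with $k\log k=o(n)$. If $n\,\mathbb E\|\varphi_n^*\|^2=O(1)$ for every i.i.d. law with $\varphi=0$, then*

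$$\sup_{\mathcal I(k)}\mathbb E\|\varphi_n^*-\varphi\|^2\ge(1-o(1))\frac{2k\log k}n.$$

*If also $\log k/\log\log n\to\infty$, $2k\le k_n$ and $\varepsilon_n\to0$, then sPE attains this bound asymptotically.*

The proof also shows that no superoptimal estimator improves the order in (9) in this model, even for independent observations.

### 4.2. The mixing exponent

For $\delta>0$, let $\mathcal S_\delta$ be the set of stationary laws with $\varphi\in H$ for which each coordinate process has mixing coefficients at most $r^{-\delta}$. Let $\mathcal J_\delta$ be the subset for which the whole process satisfies this bound.

Some accuracy must be required of the estimator, since the constant estimator $0$ has no risk at $\varphi=0$. We say that $\varphi_n^*$ *detects* sets $\Phi_n\subset H$ in a class if, for all large $n$, its MISE is at most $\|\varphi\|^2/4$ under every law of the class with $\varphi\in\Phi_n$.

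**Theorem 4.2.** *Let $d_n\to\infty$ be integers with $\limsup d_nn^{1-\delta}=\infty$.*

*(i) If $\varphi_n^*$ detects $\{e_1,\dots,e_{d_n}\}$ in $\mathcal S_\delta$, then some law in $\mathcal S_\delta$ has $\varphi=0$ and $\limsup n\,\mathbb E\|\varphi_n^*\|^2=\infty$.*

*(ii) If $\varphi_n^*$ detects the single vector $\sum_{d_n/2<j\le d_n}e_j$ in $\mathcal J_\delta$, then some law in $\mathcal J_\delta$ has the same two properties.*

Let $k_n\to\infty$ with $k_n\le n/\log^2n$. Part (i), together with Theorems 3.3 and 3.4, gives an equivalence: *there is an estimator that is superoptimal throughout $\mathcal S_\delta$ and detects $\{e_1,\dots,e_{k_n}\}$ if and only if $k_n=O(n^{\delta-1})$.*

Under joint mixing the critical exponent is 1. Suppose that, for each fixed $\varphi\in\mathcal G_0$, the MISE of an estimator tends to zero uniformly over the laws in $\mathcal J_\delta$ with that parameter. Then the hypothesis of detection in (ii) holds for some slowly increasing $d_n\to\infty$. Hence the estimator is not superoptimal if $\delta\le1$. For $\delta>1$, the default sPE has both properties.

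## 5. Discussion

For polynomial mixing rates, the results above describe when superoptimality is possible in Carbon's class and what it costs. They also separate two readings of the mixing hypothesis. Under (S), each coefficient can be disturbed by its own long excursion, and the dimension is limited to order $n^{\delta-1}$. Under (J), the probability of such a disturbance is controlled for all coefficients at once.

The results have some limits.

- The upper bounds concern sPE. We claim nothing new about the hybrid estimator of [AI]. Our proofs use strict stationarity, which [AI] do not state explicitly.
- The lower bounds concern the class as a whole. Particular members, such as densities, can admit better rates.
- The constant 2 is shown to be attained only when $\log k$ dominates $\log\log n$.
- The analysis is asymptotic, and the batch sizes were not chosen for small samples.

## Appendix: proofs

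We write $\varepsilon=\varepsilon_n$, $\tau=\tau_n$ and

$$A_j=\{|\bar Z_j|>\gamma_j\},\qquad\Omega_j=\{|T_j-\varphi_j|\le\tau\},\qquad V=4M\Theta(0).$$

### A.1. Preliminary results

We first check (3) for the spectral density. Here $Y_{j,r}=p_j(X_rX_{r+j}-\mathbb EX_0X_j)$ with $0<p_j\le1$, and $\mathcal F_{j,0}\subset\sigma(X_s:s\le j)$.

If $j\le r/2$, apply (2) across the gap $r-j$. If $j>r/2$, condition on $\sigma(X_s:s\le\max(r,j))$. The factor $X_r$ is then measurable, and the centred factor $X_{r+j}$ lies at distance $\min(r,j)\ge r/2$. So the conditional expectation of $X_rX_{r+j}$ has $L^1$ norm at most $4B^2\alpha(\lceil r/2\rceil)$. The same bound holds for $|\mathbb EX_0X_j|$, and the claim follows.

**Lemma A.1.** *For a finite nonempty $I\subset\mathbb Z$, let $\xi=|I|^{-1/2}\sum_{i\in I}Y_{j,i}$. For all integers $q\ge1$ and all $t>0$:*

*(a) $\mathbb E\xi^2\le V$. If $I$ is an interval, then $|\mathbb E\xi^2-\sigma_j^2|\le Vq/|I|+4M\Theta(q)$.*

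*(b) $\mathbb E\min(\xi^2,t|\xi|^3)\le C(tq^3+\Theta(q))$.*

*In particular, $\sigma_j^2\le V$, and the variables $\xi^2$ are uniformly integrable as $j$ and $I$ vary.*

*Proof.* We omit the index $j$. By (3), $|\operatorname{Cov}(Y_0,Y_r)|\le2M\theta(r)$, which gives the first bound in (a). For an interval,

$$\sigma_j^2-\mathbb E\xi^2=2\sum_{r\ge1}\min(1,r/|I|)\operatorname{Cov}(Y_0,Y_r).$$

Splitting the sum at $q$ gives the second bound.

For (b) we use a martingale approximation in the manner of Gordin (1969). Put $W_i=\mathbb E(Y_i\mid\mathcal F_{i-q})$, $\xi''=|I|^{-1/2}\sum_{i\in I}W_i$ and $\xi'=\xi-\xi''$. We have

$$Y_i-W_i=\sum_{s=0}^{q-1}\big[\mathbb E(Y_i\mid\mathcal F_{i-s})-\mathbb E(Y_i\mid\mathcal F_{i-s-1})\big].$$

For fixed $s$, the brackets are martingale differences in $i$, bounded by $4M$. The inequalities of Azuma and Minkowski give $\|\xi'\|_3\le CMq$. For $r\ge0$,

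$$|\mathbb EW_iW_{i+r}|=\big|\mathbb E[W_i\,\mathbb E(Y_{i+r}\mid\mathcal F_{i-q})]\big|\le2M\theta(q+r),$$

so $\mathbb E(\xi'')^2\le4M\Theta(q)$. Finally,

$$\min(\xi^2,t|\xi|^3)\le8\big(t|\xi'|^3+(\xi'')^2\big).$$

This proves (b). Uniform integrability follows because the left side equals $\xi^2$ when $|\xi|\ge1/t$. ∎

**Lemma A.2.** *Fix $j\le k_n$ and $p$ consecutive batches. Let $U_b=u(Z_{j,b})$, where $0\le u\le e$ and $\mathbb EU_b\le e^a$ for some $a\ge0$. Then, for every real $x$,*

$$\mathbb P\Big(\prod_bU_b\ge e^{pa+x}\Big)\le e^{1-x}+11p\,\alpha(g).$$

*Proof.* Let $\mathcal H_b=\sigma(Z_{j,1},\dots,Z_{j,b})$, with $\mathcal H_0$ trivial, and put $\Delta_b=|\mathbb E(U_b\mid\mathcal H_{b-1})-\mathbb EU_b|$. Successive batches are at distance $2g+1$, and $\nu(j)\le g$. Hence (2) gives $\mathbb E\Delta_b\le4e\,\alpha(g)$ under either (S) or (J).

Since $\mathbb E(U_b\mid\mathcal H_{b-1})\le e^a+\Delta_b\le e^{a+\Delta_b}$, the product $\prod_bU_be^{-a-\Delta_b}$ has expectation at most 1. On the event in the statement, either this product is at least $e^{x-1}$ or $\sum_b\Delta_b>1$. Apply Markov's inequality to both alternatives. ∎

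### A.2. Proof of Proposition 3.1

***Part (i).*** Put $R=\lceil6/\eta\rceil$. Divide the batches into $8R$ runs of consecutive batches, each of size $\lfloor m/(8R)\rfloor$ or $\lceil m/(8R)\rceil$. Call batch $b$ *bad for $j$* if $|Z_{j,b}-\varphi_j|>\tau$. Call a run *bad for $j$* if at least one eighth of its batches are.

By Lemma A.1(a), a batch is bad with probability at most $V/(\ell\tau^2)=O(\log^{-1/2}n)$. Apply Lemma A.2 to a run of $p$ batches, with $U_b=e$ for a bad batch and $U_b=1$ otherwise, and with $a=1/16$ and $x=p/16$. The run is bad for $j$ with probability at most

$$\pi_n=e^{1-\lfloor m/(8R)\rfloor/16}+11m\,\alpha(g).$$

The first term decreases faster than every power of $n$. By (4),

$$(k_n+1)\pi_n\le n^{-\eta/2},\qquad\text{so that}\qquad\big((k_n+1)\pi_n\big)^R\le n^{-3}. \tag{10}$$

On $\Omega_j^c$, at least $m/2$ batches are bad for $j$. If fewer than $2R$ runs were bad, the number of bad batches would be at most

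$$2R\Big(\frac m{8R}+1\Big)+\frac m8<\frac m2.$$

Thus at least $2R$ runs are bad for $j$. Among them, $R$ have indices of the same parity and are therefore pairwise nonadjacent.

The observations used by two nonadjacent runs are at distance at least $\lfloor m/(8R)\rfloor w\ge cn$. For events $F_1,\dots,F_R$ attached to such runs, repeated use of the definition of strong mixing gives

$$\mathbb P(F_1\cap\dots\cap F_R)\le\prod_{i=1}^R\mathbb P(F_i)+R\,\alpha(\lfloor cn\rfloor). \tag{11}$$

Under (S), apply (11) for each fixed $j$ to the events that a run is bad for $j$. Summing over the at most $\binom{8R}R$ choices of runs gives

$$\mathbb P(\Omega_j^c)\le C\big(\pi_n^R+\alpha(\lfloor cn\rfloor)\big).$$

Sum over $j$ and use (10).

Under (J), apply (11) to the events that a run is bad for at least one $j\le k_n$. Each has probability at most $(k_n+1)\pi_n$, and (10) concludes the proof.

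***Part (ii).*** Fix a small index $j$. Put

$$\xi_b=\sqrt\ell\,(Z_{j,b}-\varphi_j),\qquad S=\sum_b\xi_b,\qquad Q=\sum_b\xi_b^2,\qquad W=\sqrt{Q+\varepsilon m}.$$

Then $N(\bar Z_j-\varphi_j)^2=S^2/m$ and $\widehat\sigma_j^2=Q/m-S^2/m^2$.

Smallness means that $|\varphi_j|\le(\varepsilon/2)\sqrt{2\lambda_j\varepsilon/N}$. Therefore, on $A_j$,

$$|\bar Z_j-\varphi_j|>(1+\varepsilon/2)\sqrt{2\lambda_j(\widehat\sigma_j^2+\varepsilon)/N}.$$

Set $x=(1+\varepsilon)\lambda_j$ and $y=x/(1+2x/m)$. Squaring and rearranging, we obtain

$$A_j\subset\{|S|>\sqrt{2y}\,W\}. \tag{12}$$

We have $x\le4\log n$, so $x/m=o(\varepsilon)$. Consequently

$$(1+\varepsilon/2)\lambda_j\le y\le4\log n. \tag{13}$$

Let $t_0=\sqrt{2y/(\varepsilon m)}$ and $t_i=t_0(1-y^{-1/2})^i$. By (4) and (13), $t_0\le\log^{-1/5}n$.

Put $t^*=\sqrt{2y}/W$. Since $\varepsilon m\le W^2\le4M^2n+m$, we have $t_0/n\le t^*\le t_0$. Hence some $t=t_i$ with $i\le3\log^{3/2}n$ satisfies $1-y^{-1/2}\le t/t^*\le1$. On the event in (12),

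$$t|S|-\frac{t^2W^2}2\ge y-y\Big(1-\frac t{t^*}\Big)^2\ge y-1.$$

So, for one of these values of $t$ and one of the two signs,

$$\prod_{b=1}^mU_b\ge\exp\Big(\frac{m\varepsilon t^2}2+y-1\Big),\qquad U_b=\exp\Big(\pm t\xi_b-\frac{t^2\xi_b^2}2\Big). \tag{14}$$

Now fix $t$ and the sign. We have $U_b\le e^{1/2}$. Also, for all real $z$,

$$e^{z-z^2/2}\le1+z+C\min(z^2,|z|^3).$$

Indeed, the left side is bounded and its second derivative vanishes at zero. As $\mathbb E\xi_b=0$, Lemma A.1(b) gives

$$\mathbb EU_b\le1+Ct^2\big(t_0q_n^3+\Theta(q_n)\big)\le e^{\varepsilon t^2/2}.$$

The last step uses $t_0q_n^3\le\log^{-1/20}n=o(\varepsilon)$ and (4).

By Lemma A.2, the event (14) has probability at most $e^{2-y}+11m\alpha(g)$. A union bound over $t$ and the sign, together with (13), yields

$$\mathbb P(A_j)\le C\log^{3/2}n\,\Big(\frac{(j+1)^{-1-\varepsilon/2}}{\log^4n}+m\,\alpha(g)\Big).$$

The sum over small $j$ is at most $C\varepsilon^{-1}\log^{-5/2}n+O(n^{-\eta}\log^3n)$, which is $o(\log^{-2}n)$. ∎

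### A.3. Proof of Proposition 3.2

The bounds in Proposition 3.1(i) are summable in $n$ under the stated assumptions. By the Borel–Cantelli lemma, almost surely $\max_{j\le k_n}|T_j-\varphi_j|\le\tau$ for all large $n$. Then no zero coefficient has $|T_j|>\tau$, while every fixed nonzero coefficient eventually does. Both assertions follow. ∎

### A.4. Proof of Theorem 3.3

We begin with a decomposition valid whenever $\|\varphi\|\le\rho_n$. Projection onto the ball gives

$$\|\widetilde\varphi_n-\varphi\|\le\min\big(\|\varphi_n^\circ-\varphi\|,\,2\rho_n\big).$$

On $\Omega_j$, the interval defining $\check\varphi_j$ contains $\varphi_j$ and has length $2\tau$. On this event, the squared error of the $j$th coefficient in (5) is therefore at most

$$L_j=\min\{(\widehat\varphi_{j,n}-\varphi_j)^2,4\tau^2\}\,\mathbb 1_{A_j}+\varphi_j^2\,\mathbb 1_{A_j^c}.$$

It is always at most $4M^2$, because $\check\varphi_j$ lies between $\widehat\varphi_{j,n}$ and $T_j$.

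Under (S), use the bound $4M^2$ on each $\Omega_j^c$. Under (J), bound the whole loss by $4\rho_n^2$ on $\bigcup_j\Omega_j^c$. In both cases Proposition 3.1(i) gives

$$\mathbb E\|\widetilde\varphi_n-\varphi\|^2\le\sum_{j\le k_n}\mathbb EL_j+\sum_{j>k_n}\varphi_j^2+CD_n\alpha(\lfloor cn\rfloor)+O(n^{-2}). \tag{15}$$

Proposition 3.1(ii) also gives

$$4\tau^2\sum_{j\ \mathrm{small}}\mathbb P(A_j)=o(1/n). \tag{16}$$

Now let $\mathcal K=\{j:\varphi_j\ne0\}$ be finite. The indices outside $\mathcal K$ are small, so by (16) they contribute $o(1/n)$ to (15).

Fix $j\in\mathcal K$. By Lemma A.1(a), $n\,\mathbb E(\widehat\varphi_{j,n}-\varphi_j)^2\to\sigma_j^2$. Since $\widehat\sigma_j^2\le\ell M^2$, we have the deterministic bound $\gamma_j^2\le C\lambda_j/m\to0$. Thus $A_j^c$ implies $|\bar Z_j-\varphi_j|\ge|\varphi_j|/2$ for large $n$.

Put $\xi=\sqrt N(\bar Z_j-\varphi_j)$. This is the variable of Lemma A.1 for $I=\bigcup_bI_b$. By uniform integrability,

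$$\varphi_j^2\,\mathbb P(A_j^c)\le\frac4N\,\mathbb E\big[\xi^2\,\mathbb 1_{\{|\xi|\ge\sqrt N|\varphi_j|/2\}}\big]=o(1/n).$$

Inserting these estimates in (15) proves the upper bound in (6).

For the lower bound, let $j\in\mathcal K$. Chebyshev's inequality gives $\mathbb P(|\widehat\varphi_{j,n}-\varphi_j|>\tau/2)\to0$. Markov's inequality for the number of deviating batches gives

$$\mathbb P(|T_j-\varphi_j|>\tau/2)\le\frac{8V}{\ell\tau^2}\to0.$$

Hence $\check\varphi_j=\widehat\varphi_{j,n}$ with probability tending to one. We have also shown that the selected set equals $\mathcal K$ with probability tending to one. As $\|\varphi\|<\liminf\rho_n$, it follows that

$$\mathbb P\Big(\widetilde\varphi_n=\sum_{j\in\mathcal K}\widehat\varphi_{j,n}e_j\Big)\to1.$$

The variables $n(\widehat\varphi_{j,n}-\varphi_j)^2$ are uniformly integrable, so

$$\liminf n\,\mathbb E\|\widetilde\varphi_n-\varphi\|^2\ge\sum_{j\in\mathcal K}\sigma_j^2.$$

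This proves (6). Parts 1 and 2 follow by substitution. Part 3 follows because a nonincreasing summable sequence satisfies $r\alpha(r)\to0$. ∎

### A.5. Proof of Theorem 3.4

Write $\mu_j=\min(\varphi_j^2,b_j)$. We bound the two terms of $L_j$ in (15). All $o$ terms below are uniform in $j$.

Consider the first term. Its total contribution over the small indices is $o(1/n)$, by (16). If $j$ is not small, then

$$\mu_j\ge\frac{\varepsilon^3\lambda_j}{2n}\ge\frac{2(\log\log n)^{1/4}}n.$$

The expectation of the first term is at most $V/(n-k_n)$, which is then $o(1)\mu_j$.

Consider the second term. On $A_j^c$ we have $|\varphi_j|\le|\bar Z_j-\varphi_j|+\gamma_j$. By Minkowski's inequality,

$$\varphi_j^2\,\mathbb P(A_j^c)\le\Big(\sqrt{V/N}+\sqrt{\mathbb E\gamma_j^2}\Big)^2.$$

Lemma A.1(a) with $q=q_n$ gives

$$\mathbb E\widehat\sigma_j^2\le\ell\,\mathbb E(Z_{j,1}-\varphi_j)^2\le\sigma_j^2+o(\varepsilon).$$

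Thus $\mathbb E\gamma_j^2\le(1+o(1))b_j$. Moreover $V/N=o(b_j)$, because $\varepsilon\lambda_j\ge4(\log\log n)^{3/4}$. The second term is also at most $\varphi_j^2$, so its expectation is at most $(1+o(1))\mu_j$.

Summing over $j$ in (15) proves (7). ∎

### A.6. Proof of Theorem 4.1

We use the change of measure behind the lower bounds of Lepski (1990) and Brown and Low (1996). Tsybakov (2000) found a related logarithmic loss for a global risk in inverse problems.

Under $P_0$ the observations are i.i.d., with coordinate $0$ equal to zero. On each dyadic block $2^l\le j<2^{l+1}$, all coordinates equal one symmetric random sign, and the signs of different blocks are independent. Then $\varphi=0$. This law does not depend on $n$.

Put $\Lambda=\log k$, and define $a>0$ by $a^2=2(\Lambda-\Lambda^{2/3})/n$. Let $P_1$ be obtained from $P_0$ by giving mean $a$ to the sign $\zeta_t$ of the block $[k,2k)$. Its parameter is $\varphi=a\sum_{k\le j<2k}e_j$. Since $\|\varphi\|^2=ka^2\to0$, we have $P_1\in\mathcal I(k)$ for large $n$.

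The log-likelihood ratio of the samples is $\mathcal L=\sum_{t=1}^n\log(1+a\zeta_t)$. Under $P_1$ its mean is

$$n\big(a^2/2+O(a^4)\big)=\Lambda-\Lambda^{2/3}+o(1),$$

and its variance is $O(na^2)=O(\Lambda)$. By Chebyshev's inequality, $P_1(\mathcal L>\Lambda)=O(\Lambda^{-1/3})$.

Let $F=\{\|\varphi_n^*\|\ge\Lambda^{-1/4}a\sqrt k\}$. Superoptimality at $P_0$ and Markov's inequality give $P_0(F)=O(k^{-1}\Lambda^{-1/2})$. Therefore

$$P_1(F)\le e^\Lambda P_0(F)+P_1(\mathcal L>\Lambda)\to0.$$

On $F^c$, the loss under $P_1$ is at least $(1-\Lambda^{-1/4})^2ka^2$, and this is equivalent to $2k\log k/n$. The lower bound follows.

For the upper bound, apply Theorem 3.4 with $\alpha(r)=0$ for $r\ge1$. On $\mathcal I(k)$ we have $\sigma_j^2\le1$. Under the additional assumptions, $\lambda_j\sim\log k$ uniformly for $k\le j<2k$. So (7) is at most $(1+o(1))2k\log k/n$.

Finally, take for $k$ the largest power of two below $\kappa(n/\log n)^{1/(2s+1)}$. For small $\kappa>0$, the parameter of $P_1$ belongs to $\mathcal E(s,L)$, since $(2k)^{2s}ka^2\le(2\kappa)^{2s+1}$. This proves the statement about (9). ∎

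### A.7. Proof of Theorem 4.2

The construction uses rare long excursions, as do the counterexamples of Doukhan, Massart and Rio (1994).

Choose integers $n_i\ge2$ such that

$$n_{i+1}\ge2n_i,\qquad d_{n_{i+1}}\ge2d_{n_i},\qquad d_{n_i}n_i^{1-\delta}\to\infty.$$

The sets $B_i=\{j:d_{n_i}/2<j\le d_{n_i}\}$ are disjoint, and $|B_i|\ge d_{n_i}/2$. Let $p_i=\kappa n_i^{-\delta}$, where $\kappa\in(0,1]$ is fixed below.

A *chain of type $i$* is the following stationary Markov chain on $\{-1,0,1\}$. Its marginal law is $\pi=(p_i/2,\,1-p_i,\,p_i/2)$. At each step it is redrawn from $\pi$ with probability $1/n_i$, and otherwise it stays where it is.

The mean total variation distance between its $r$-step transition law and $\pi$ is

$$(1-1/n_i)^r\sum_x\pi(x)(1-\pi(x))\le2p_ie^{-r/n_i}.$$

By the Markov property, this bounds its strong mixing coefficient at lag $r$. Since $n_{i+1}\ge2n_i$,

$$\sum_i2p_ie^{-r/n_i}=2\kappa r^{-\delta}\sum_i(r/n_i)^\delta e^{-r/n_i}\le\kappa C_\delta r^{-\delta}. \tag{17}$$

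Fix $\kappa$ with $\kappa C_\delta\le1$. Note also that a chain of type $i$ equals $1$ at all times $1,\dots,n_i$ with probability at least

$$\frac{p_i}2\Big(1-\frac1{n_i}\Big)^{n_i-1}\ge\frac{p_i}{2e}. \tag{18}$$

In both parts, coordinates outside $\bigcup_iB_i$ are set to zero.

***Part (i).*** Under $P_0$, let all the remaining coordinates be independent, those in $B_i$ being chains of type $i$. By (17), $P_0\in\mathcal S_\delta$, and its parameter is $0$.

For $j\in B_i$, let $P^{(j)}$ be obtained by replacing coordinate $j$ with the constant $1$. This law belongs to $\mathcal S_\delta$ and has parameter $e_j$. For large $i$, detection and the triangle inequality in $L^2$ give

$$\mathbb E^{(j)}\langle\varphi_{n_i}^*,e_j\rangle^2\ge\frac14.$$

Under $P_0$, condition on coordinate $j$ being $1$ at times $1,\dots,n_i$. By independence, the sample then has the same law as under $P^{(j)}$. By (18) and Bessel's inequality,

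$$n_i\,\mathbb E_0\|\varphi_{n_i}^*\|^2\ge n_i\sum_{j\in B_i}\frac{p_i}{8e}\ge\frac{\kappa}{16e}\,d_{n_i}n_i^{1-\delta}\to\infty. \tag{19}$$

***Part (ii).*** Now let all coordinates in $B_i$ equal a single chain of type $i$, with independent chains for different $i$. The strong mixing coefficient of a countable family of independent processes is at most the sum of their coefficients (Bradley 2005, Theorem 5.1). By (17), this law $P_0$ belongs to $\mathcal J_\delta$, and its parameter is $0$.

Replacing the $i$th chain with the constant $1$ gives a law in $\mathcal J_\delta$ with parameter $\sum_{j\in B_i}e_j$. Under that law, detection implies $\mathbb E\|\varphi_{n_i}^*\|^2\ge|B_i|/4$ for large $i$. Conditioning on the event in (18) gives (19) again. ∎
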